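\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PTheta}{\mathcal{P}(\Theta)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[A Direct Proof of the GVI Rate of Convergence]{A Direct Proof of the Rate of Convergence of Generalised Variational Inference Posteriors under Bounded Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a direct proof of the theorem of Mildner, Giampouras, and Damoulas that Generalised Variational Inference (GVI) posteriors with a bounded divergence concentrate, whatever the prior, at any rate slower than $n^{-1}$ at which the loss satisfies a separation condition. The proof integrates one pointwise inequality against the posterior. It needs no lemmas, no loss minimising measure, and no topology. It also gives a finite sample bound with the optimal constant, which extends to approximate posteriors on arbitrary measurable spaces.
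\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Suppose that we wish to learn a hypothesis $\theta\in\Theta$ from observations $X_1,\dots,X_n$, starting from a prior $\Pi$ that we have no reason to trust. A poor prior can make the Bayes posterior inconsistent \cite{DF}, and the classical theorems on its rate of convergence ask for enough prior mass near the truth \cite{GGV}. Generalised Variational Inference (GVI), due to Knoblauch, Jewson, and Damoulas \cite{KJD}, lets us limit the influence of the prior. Given a loss $L_n$, a divergence $D$, a learning rate $\beta>0$, and a family $\Q$ of probability measures, a GVI posterior is any
\begin{equation}\label{eqn:gvi}
Q_n\in\argmin_{\nu\in\Q}T_n(\nu),\qquad T_n(\nu):=nJ_{L_n}(\nu)+\beta^{-1}D(\nu:\Pi),
\end{equation}
where $J_{L_n}(\nu):=\int L_n\,d\nu$.

Consistency of such posteriors in finite dimensions was proved by Knoblauch \cite{Kno} through $\Gamma$--convergence. Rates were obtained by Mildner, Giampouras, and Damoulas, whose main result \cite[Theorem~3]{MGD} treats divergences bounded by a constant $M$ and places no condition on the prior mass. More recent work concerns exact solutions of \eqref{eqn:gvi} over unrestricted families \cite{WN}, consistency of Kullback--Leibler approximations \cite{NWGA}, and contraction of Gibbs posteriors \cite{Mil}. The original proof of the rate theorem is the only one we know of.

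That proof is built around an auxiliary measure $P_n^\star$ minimising $J_{L_n}$ over $\Q$. In the numbering of \cite{MGD}, this measure is obtained from tightness and Prokhorov's theorem (Lemma~1), its expected loss is identified (Lemmas~3 and~4), and $Q_n$ is compared with it (Lemma~2 and Proposition~5). The comparison is turned into a bound on posterior mass when $\Q$ contains all probability measures (Lemma~6), and carried over to general $\Q$ by extracting weak$^\star$ convergent subsequences (proof of Theorem~2).

In this paper we show that $P_n^\star$ can be dispensed with, and with it all of the topology. It is enough to bound the optimal \emph{value} of \eqref{eqn:gvi} from both sides. Shift the loss so that its infimum is zero, and suppose that it is at least $\gamma$ on a set $A$. If $\Q$ contains measures of arbitrarily small expected loss, then
\begin{equation}\label{eqn:idea}
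n\gamma\,Q_n(A)\;\le\;T_n(Q_n)\;=\;\inf_{\nu\in\Q}T_n(\nu)\;\le\;M/\beta .
\end{equation}
The theorem is \eqref{eqn:idea} for one choice of $A$ and $\gamma$.

We claim no novelty for the two estimates in \eqref{eqn:idea}. The left one is Markov's inequality, and the right one is a form of the basic inequality of penalised estimation \cite{vdG}. Arguments of this kind are standard for variational posteriors \cite{ARC,AR,ZG}. Both estimates also have counterparts in \cite{MGD}, in Lemma~6 and Proposition~5, and the proof of Theorem~7 there compares $Q_n$ with non-optimal measures to obtain consistency without a rate. Our contribution is to show that these two estimates alone prove the rate theorem, that most of its assumptions can therefore be removed, and that the resulting bound is optimal.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:ext} records what else the argument gives, and Section~\ref{sec:example} applies it to a model outside the original assumptions. All proofs are in Section~\ref{sec:proofs}; that of the theorem is the single paragraph in Section~\ref{sec:proofrate}. We conclude in Section~\ref{sec:conclusion}.

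\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We keep the notation of \cite{MGD}. The observations $X_1^n=(X_1,\dots,X_n)$ are defined on $(\Omega,\mathcal F,P_0)$ and may be arbitrarily dependent. Unless stated otherwise, $\Theta$ is a Polish space with Borel $\sigma$--algebra $\mathcal T$. The set $\PTheta$ of probability measures carries the weak$^\star$ topology, that of convergence against bounded continuous functions. It contains the family $\Q$ and a set $\G$ of admissible priors. The loss $L_n(\theta)=L(X_1^n,\theta)$ takes values in $\R\cup\{+\infty\}$, and $D$ is non--negative.

For a set $A$ we write $\nu A=\nu(A)$ and $L_n(A)=\inf_{\theta\in A}L_n(\theta)$, with $\inf\emptyset=+\infty$, and likewise for the limiting loss $L$ below. All arguments are pathwise, so $Q_n$ need not be chosen measurably in $\omega\in\Omega$.

\subsection{Assumptions}
We list the six assumptions of \cite{MGD} in their original order. The first two ensure that $L_n(\Theta)$ is a real number.

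\begin{assumption}\label{asp:loss}
For each $n$, the loss is $\sigma(X_1^n)\times\mathcal T$--measurable and bounded below.
\end{assumption}

\begin{assumption}\label{asp:finite}
For each $n$, the objective $T_n$ is finite somewhere on $\Q$.
\end{assumption}

The next two will serve only to guarantee that the minimum in \eqref{eqn:gvi} is attained. Here a function is coercive if the preimage of each compact subset of $\R$ lies in a compact set.

\begin{assumption}\label{asp:lscL}
Each $L_n$ is coercive and lower semi--continuous.
\end{assumption}

\begin{assumption}\label{asp:lscD}
The map $\nu\mapsto D(\nu:\Pi)$ is lower semi--continuous for each $\Pi$.
\end{assumption}

The fifth is the source of robustness to the prior.

\begin{assumption}\label{asp:bdd}
There is an $M>0$ with $D(\nu:\Pi)\le M$ for all $\nu\in\Q$ and $\Pi\in\G$.
\end{assumption}

The last supplies the limiting loss.

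\begin{assumption}\label{asp:limit}
There is a lower semi--continuous $L:\Theta\to\R$ such that $L_n(\theta)\to L(\theta)$ almost surely for each $\theta$, and $-\infty<\limsup_nL_n(\Theta)\le L(\Theta)$ almost surely.
\end{assumption}

For the rate theorem we use $L$ only to define the measurable sets
\[
N_\eps:=\{\theta\in\Theta:L(\theta)\le L(\Theta)+\eps\}.
\]
Finally, as in \cite[Section~3]{MGD}, the family $\Q$ \emph{allows for Dirac measures} if it is weak$^\star$ closed and, almost surely for all large $n$,
\begin{equation}\label{eqn:dirac}
\inf_{\nu\in\Q}J_{L_n}(\nu)=L_n(\Theta).
\end{equation}

\subsection{Generalised Variational Inference Posteriors}
The existence of $Q_n$ is a separate result, the first part of \cite[Theorem~1]{MGD}. So that nothing is imported from that paper, we include it with a condensed form of the same compactness proof.

\begin{proposition}\label{prop:exist}
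Under Assumptions~\ref{asp:loss}--\ref{asp:lscD}, if $\Q$ is weak$^\star$ closed, then $T_n$ attains its infimum over $\Q$.
\end{proposition}

\section{Main Result}\label{sec:main}

The following is \cite[Theorem~3]{MGD}, with the speed of convergence made explicit.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{asp:loss}--\ref{asp:limit} hold, let $\Q$ allow for Dirac measures, and let $\eps_n>0$ satisfy $\eps_n\to0$ and $n\eps_n\to\infty$. Suppose that almost surely there is a $k>0$ such that, for all large $n$,
\begin{equation}\label{eqn:gap}
L_n(N_{\eps_n}^c)-L_n(\Theta)\ge k\eps_n .
\end{equation}
Then $Q_nN_{\eps_n}\to1$ almost surely.

Moreover, almost surely for all large $n$, the bound
\begin{equation}\label{eqn:rate}
Q_nN_{\eps_n}^c\le\frac{M}{k\beta\,n\eps_n}
\end{equation}
holds simultaneously for all priors $\Pi\in\G$ and all minimisers $Q_n$ in \eqref{eqn:gvi}.
\end{theorem}

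\begin{remark}
The proof applies to any minimiser that exists. It does not use Assumptions~\ref{asp:lscL} and~\ref{asp:lscD}, the closedness of $\Q$, the convergence of $L_n$ to $L$, or the condition $\eps_n\to0$.
\end{remark}

\section{Finite Sample Bound and Extensions}\label{sec:ext}

\subsection{A Finite Sample Bound}
For $\eta\ge0$, call $Q\in\Q$ an \emph{$\eta$--minimiser} if $T_n(Q)\le\inf_{\Q}T_n+\eta$. When $\eta>0$ and the infimum is finite, such measures exist by definition. Working with them removes the need for Proposition~\ref{prop:exist} as well.

\begin{proposition}\label{prop:finite}
Let $(\Theta,\mathcal T)$ be any measurable space, let $L_n$ be measurable with $L_n(\Theta)$ finite, and let $0\le D(\cdot:\Pi)\le M$ on $\Q$. Put $a_n:=\inf_{\Q}J_{L_n}-L_n(\Theta)$. If $Q$ is an $\eta$--minimiser, $A\in\mathcal T$, and $\gamma\in(0,\infty)$ satisfies $\gamma\le L_n(A)-L_n(\Theta)$, then
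\begin{equation}\label{eqn:finite}
QA\le\frac{na_n+M/\beta+\eta}{n\gamma}.
\end{equation}
\end{proposition}

The convergence in Theorem~\ref{thm:rates} therefore survives an optimisation error $\eta_n=o(n\eps_n)$, and \eqref{eqn:dirac} may be weakened to $a_n=o(\eps_n)$.

Two further results of \cite{MGD} follow by taking $a_n=\eta=0$. First, \eqref{eqn:finite} concerns a single $n$, so every ingredient of the objective may vary with $n$. Under \eqref{eqn:gap} we then have $Q_nN_{\eps_n}\to1$ whenever $n\eps_n\beta_n/M_n\to\infty$, which is the rate statement of their Theorem~4. Second, if $\liminf_nL_n(A)>L(\Theta)$, then by Assumption~\ref{asp:limit} one $\gamma>0$ serves for all large $n$. Hence $Q_nA=O(n^{-1})$, which gives the first assertion of their Theorem~2.

\subsection{Optimality of the Bound}
For exact minimisers and $a_n=0$, no loss admits a better bound that is valid for all priors and all divergences bounded by $M$.

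\begin{proposition}\label{prop:sharp}
Let $\Theta$ be Polish and $\Q=\G=\PTheta$. Let $D(\nu:\Pi)=M\mathbf 1\{\nu\ne\Pi\}$, which satisfies Assumptions~\ref{asp:lscD} and~\ref{asp:bdd}. Let $L_n$ be measurable with $L_n(\Theta)$ finite, and let $A\in\mathcal T$ have $\gamma:=L_n(A)-L_n(\Theta)\in(0,\infty)$. Then for each $0<p<\min\{1,M/(n\beta\gamma)\}$ there is a prior whose GVI posterior exists, is unique, and satisfies $Q_nA\ge p$.
\end{proposition}

The prior here depends on $n$ and $L_n$, so the statement concerns bounds that are uniform in the prior, as \eqref{eqn:rate} is. For instance, take $\Theta=[0,1]$, $L_n(\theta)=L(\theta)=\theta$, and $\eps_n\to0$. With this divergence, $Q_nN_{\eps_n}\to1$ uniformly in the prior if and only if $n\eps_n\to\infty$.

\section{Illustrative Example}\label{sec:example}

Dropping coercivity matters in infinite dimensions. A real valued coercive function makes $\Theta$ a countable union of compact sets, so by Baire's theorem there is none on an infinite dimensional Banach space. Thus Assumption~\ref{asp:lscL} excludes the following problem.

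Let $\Theta$ be an infinite dimensional separable Hilbert space, and let the $X_i\in\Theta$ be i.i.d.\ with mean $\theta_0$ and $\mathbb E\|X_1\|^2<\infty$. Take $L_n(\theta)=n^{-1}\sum_{i\le n}\|X_i-\theta\|^2$ and $L(\theta)=\mathbb E\|X_1-\theta\|^2$. With $\bar X_n$ the sample mean,
\[
L_n(\theta)-L_n(\Theta)=\|\theta-\bar X_n\|^2,\qquad N_\eps=\{\theta:\|\theta-\theta_0\|^2\le\eps\}.
\]
Let $D$ be the total variation distance, so that $M=1$. Let $\Q$ consist of the Gaussian measures $\mathcal N(m,sC)$ with $m\in\Theta$ and $s>0$, for a fixed trace class covariance $C\ne0$. This family is not closed, but the expected loss of $\mathcal N(m,sC)$ is $L_n(m)+s\operatorname{tr}C$, so $a_n=0$.

Under our moment condition, the law of the iterated logarithm in Hilbert space \cite[Chapter~8]{LT} states that $\|\bar X_n-\theta_0\|^2=O(n^{-1}\log\log n)$ almost surely. Suppose that $n\eps_n/\log\log n\to\infty$. Then eventually $\|\bar X_n-\theta_0\|\le\sqrt{\eps_n}/2$, and the triangle inequality gives \eqref{eqn:gap} with $k=1/4$. By Proposition~\ref{prop:finite}, almost surely for all large $n$, every $1$--minimiser $Q$ of $T_n$ under every prior satisfies
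\[
Q\{\theta:\|\theta-\theta_0\|^2>\eps_n\}\le\frac{4(1+\beta^{-1})}{n\eps_n}.
\]

\section{Proofs}\label{sec:proofs}

\subsection{Existence}
We use two textbook facts about probability measures on a Polish space. A tight sequence has a weak$^\star$ convergent subsequence \cite[Theorem~5.1]{Bil}. If $f:\Theta\to\R\cup\{+\infty\}$ is lower semi--continuous and bounded below, then $\nu\mapsto\int f\,d\nu$ is weak$^\star$ lower semi--continuous \cite[Section~5.1]{AGS}. Neither is used outside this subsection.

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
By Assumptions~\ref{asp:loss} and~\ref{asp:finite} there is a minimising sequence $(\nu_j)\subset\Q$ with $J_{L_n}(\nu_j)\le n^{-1}T_n(\nu_j)\le L_n(\Theta)+c$ for some $c<\infty$. For $t>0$ the set $K_t=\{L_n\le L_n(\Theta)+t\}$ is compact by Assumption~\ref{asp:lscL}, and $\nu_jK_t^c\le c/t$ by Markov's inequality. So $(\nu_j)$ is tight and has a subsequential limit, which lies in the closed set $\Q$. As both terms of $T_n$ are lower semi--continuous, this limit is a minimiser.
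\end{proof}

\subsection{Rate of Convergence}\label{sec:proofrate}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Fix $\omega$ outside a null set and $n$ so large that \eqref{eqn:dirac} and \eqref{eqn:gap} hold; neither involves the prior. By Assumptions~\ref{asp:loss} and~\ref{asp:finite}, $L_n(\Theta)$ is finite. Subtracting it from $L_n$ changes neither these two conditions nor the minimisers in \eqref{eqn:gvi}, so, keeping the set $N_{\eps_n}$ fixed, we may assume $L_n(\Theta)=0$. Then \eqref{eqn:gap} gives $L_n\ge k\eps_n\mathbf 1_{N_{\eps_n}^c}$ on all of $\Theta$. Integrate this against $Q_n$, and use in turn $D\ge0$, the minimality of $Q_n$, the bound $D\le M$, and \eqref{eqn:dirac}:
\[
nk\eps_n\,Q_nN_{\eps_n}^c\;\le\;T_n(Q_n)\;=\;\inf_{\nu\in\Q}T_n(\nu)\;\le\;n\inf_{\nu\in\Q}J_{L_n}(\nu)+\frac M\beta\;=\;\frac M\beta .
\]
This is \eqref{eqn:rate}, whose right hand side tends to zero because $n\eps_n\to\infty$.
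\end{proof}

\subsection{The Finite Sample Bound and its Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
As before we may assume $L_n(\Theta)=0$, so that $L_n\ge\gamma\mathbf 1_A$. Then
\[
n\gamma\,QA\le T_n(Q)\le\inf_{\nu\in\Q}T_n(\nu)+\eta\le na_n+M/\beta+\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The divergence is lower semi--continuous because $\{\Pi\}$ is closed. Assume again that $L_n(\Theta)=0$. Since $np\gamma<M/\beta$, we can choose $\theta'\in\Theta$ and $\theta''\in A$, with losses close enough to $0$ and $\gamma$ respectively, so that $\Pi:=(1-p)\delta_{\theta'}+p\delta_{\theta''}$ has $T_n(\Pi)=nJ_{L_n}(\Pi)<M/\beta$. Every $\nu\ne\Pi$ has $T_n(\nu)\ge M/\beta$. Hence $\Pi$ is its own unique GVI posterior, and $\Pi A\ge p$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Under a bounded divergence, the rate of convergence of a GVI posterior is a deterministic consequence of its definition: the prior can raise the expected loss by at most $M/(n\beta)$ above the least value available in $\Q$. Compactness is relevant only to whether the minimum in \eqref{eqn:gvi} is attained.

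The statistical content lies in the separation condition \eqref{eqn:gap}, which is a hypothesis here exactly as in \cite{MGD}. It has to be verified for each model, and it determines how close to $n^{-1}$ the rate may be taken. The factor $\log\log n$ in Section~\ref{sec:example} enters in this way.

\end{document}
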